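\documentclass[10pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\arccosh}{arccosh}
\renewcommand{\Re}{\operatorname{Re}}
\def\d{\,\mathrm{d}}
\def\bP{\overline\Phi}
\def\cS{\mathcal S}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[2]{\noindent\textsc{Proof of #1} \ref{#2}\ }

\begin{document}
\title{Optimal stable extrapolation of distributions\\ of maxima in a H\"usler--Reiss model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Maxima of bivariate Gaussian triangular arrays approach the H\"usler--Reiss distribution only logarithmically fast. We determine how much can be gained by Richardson extrapolation, that is, by linear combinations of the distribution functions of partial maxima in the first $n$ rows, with weights whose absolute values sum to at most a fixed $K>1$. Under the usual linear normalization, and for arbitrary correlations, the uniform error is at least $\exp(-(L(K)+o(1))(\ln n)^{1/3})$, where $L(K)=\frac14(3\Gamma(1/4)^4\arccosh^2K)^{1/3}$. This bound is attained when the H\"usler--Reiss condition holds with equality for a finite parameter $\lambda$. In that case maxima of complete rows already attain the exponent $1/3$. For non-degenerate arrays satisfying a second-order H\"usler--Reiss condition with $0<\lambda<\infty$, the same lower bound holds even if the margins are made exactly Gumbel.

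{\bf Key Words:} H\"usler--Reiss distribution; Gaussian triangular array; rate of convergence; Richardson extrapolation; exponential sums.
\end{quote}

\section{Introduction}
The two components of the maximum of a large sample from a fixed bivariate Gaussian law are nearly independent, unless the correlation equals one. H\"usler and Reiss \cite{HR} obtained dependent limits by letting the correlation tend to one with the sample size. Consider a triangular array whose $n$th row consists of $n$ independent standard bivariate Gaussian vectors with correlation $\rho_n$ and distribution function $F_{\rho_n}$. Let $\Phi$ be the standard normal distribution function, and for $n\ge3$ define $b_n>0$, $u_n$ and $\lambda_n$ by
\[
n(1-\Phi(b_n))=1,\qquad u_n(x)=b_n+x/b_n,\qquad \lambda_n=\big(b_n^2(1-\rho_n)/2\big)^{1/2}.
\]
Under the H\"usler--Reiss condition $\lambda_n\to\lambda\in[0,\infty]$, the functions $F^n_{\rho_n}(u_n(x),u_n(y))$ converge uniformly to
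\[
H_\lambda(x,y)=\exp\left(-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}\right).
\]
Here $H_0$ and $H_\infty$ are defined by continuity, and both margins equal $\Lambda(x)=\exp(-e^{-x})$.

The convergence is slow. For one margin, Hall \cite{Hall79} proved that no linear normalization beats the rate $1/\ln n$, and Nair \cite{Nair} expanded the error in powers of $b_n^{-2}\sim1/(2\ln n)$. Hashorva, Peng and Weng \cite{HPW} found the bivariate expansion. If $0<\lambda<\infty$ and
\begin{equation}\label{refined}
\lambda_n=\lambda-\alpha b_n^{-2}-\beta b_n^{-4}+o(b_n^{-4}),
\end{equation}
then for fixed $x,y$ and with explicit functions $\kappa_1,\kappa_2$
\begin{equation}\label{expansion}
F^n_{\rho_n}(u_n(x),u_n(y))=H_\lambda(x,y)\Big(1+\frac{\kappa_1(x,y)}{b_n^2}+\frac{\kappa_2(x,y)}{b_n^4}\Big)+o(b_n^{-4}).
\end{equation}
See \cite{LP} for uniform rates, \cite{FR} for normal copulas and penultimate approximations, and \cite{WL} for power normalization. Nonlinear normalizations improve the univariate rate to $(\ln n)^{-2}$ \cite{Hall80} and $(\ln n)^{-3}$ \cite{ZX}. Zhou and Peng \cite{ZP} showed, however, that the device of \cite{Hall80} does not improve the bivariate rate when $0<\lambda<\infty$.

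An expansion such as \eqref{expansion} allows another kind of improvement, namely Richardson extrapolation. Twice the distribution function for row $n$ minus that for row $\lfloor\sqrt n\rfloor$ has pointwise error $o(1/\ln n)$. Three rows give $o((\ln n)^{-2})$, and the weights require no knowledge of $\kappa_1,\kappa_2$. We ask where this process ends. For $1\le j\le m$ let
\[
G_{mj}(x,y)=F^j_{\rho_m}(u_m(x),u_m(y))
\]
be the distribution function of the normalized maximum of the first $j$ vectors in row $m$, and put
\begin{equation}\label{En}
E_n(K)=\inf\Big\{\sup_{x,y\in\mathbb R}\Big|\sum_{m=3}^n\sum_{j=1}^m c_{mj}G_{mj}(x,y)-H_\lambda(x,y)\Big|:\ c_{mj}\in\mathbb R,\ \sum_{m,j}|c_{mj}|\le K\Big\}.
\end{equation}
The bound $K$ expresses stability. Errors in the $G_{mj}$ are amplified by at most $K$. Moreover, drawing $(m,j)$ with probability proportional to $|c_{mj}|$ and observing one maximum gives an unbiased estimator of the combination that is bounded by $K$.

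We prove that $E_n(K)\ge\exp(-(L(K)+o(1))(\ln n)^{1/3})$ for every array, with an explicit constant $L(K)$. Equality holds if $K>1$ and $\lambda_n=\lambda<\infty$ for large $n$. For those arrays stable extrapolation therefore beats every power of $1/\ln n$, but reaches no power of $1/n$. The obstruction does not come from the margins alone. If $|\rho_n|<1$ and \eqref{refined} holds with $0<\lambda<\infty$, then the copulas of the maxima obey the same lower bound with the same constant.

Combining several thresholds or block sizes is an established method of bias correction for multivariate extremes, see \cite{FHM,ZVB}. Those papers assume a polynomially decaying bias, and we know of no earlier result on the best stable combination in the present logarithmic case. Stable extrapolation is studied in \cite{DT} in the worst case over a class of analytic functions, whereas our lower bounds concern one explicit family. The analytic tools are classical. In particular, the use of Blaschke products to bound exponential sums goes back to Newman \cite{Newman}, and placing their zeros by means of a weighted Green potential is a standard idea \cite{ST}.

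Section \ref{sec2} states the results and Section \ref{sec3} proves them.

\section{Main Results}\label{sec2}
Throughout, $K\ge1$ is fixed and
\[
L(K)=\frac14\Big(3\,\Gamma(1/4)^4\Big)^{1/3}(\arccosh K)^{2/3}=2.008\ldots\times(\arccosh K)^{2/3}.
\]
The first result requires no assumption on the correlations.

\begin{theorem}\label{thLower}
For any $\rho_m\in[-1,1]$, $m\ge3$, and any $\lambda\in[0,\infty]$ we have
\[
\limsup_{n\to\infty}\frac{-\ln E_n(K)}{(\ln n)^{1/3}}\le L(K).
\]
\end{theorem}

The bound is attained by the simplest H\"usler--Reiss array. Let $E_n^\circ(K)\ge E_n(K)$ be the infimum in \eqref{En} when only complete rows are used, so that $c_{mj}=0$ for $j<m$.

\begin{theorem}\label{thSharp}
Let $\lambda\in[0,\infty)$ and $K>1$, and suppose that $\rho_m=1-2\lambda^2/b_m^2$ for all large $m$.
\begin{itemize}
\item[(i).] We have
\[
\lim_{n\to\infty}\frac{-\ln E_n(K)}{(\ln n)^{1/3}}=L(K).
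\]
\item[(ii).] For an absolute constant $c_0>0$ we have
\[
c_0L(K)\le\liminf_{n\to\infty}\frac{-\ln E^\circ_n(K)}{(\ln n)^{1/3}}\le\limsup_{n\to\infty}\frac{-\ln E^\circ_n(K)}{(\ln n)^{1/3}}\le L(K).
\]
\end{itemize}
\end{theorem}

The proof of Theorem \ref{thLower} uses a single margin, so one might hope to do better by first removing the marginal error. Define $\widetilde G_{mj}$ and $\widetilde E_n(K)$ as before, with $u_m$ replaced by
\[
\widetilde u_m(x)=\Phi^{-1}\big(\Lambda(x)^{1/m}\big).
\]
Then $\widetilde G_{mm}(x,y)$ is the copula of the $m$th row maximum evaluated at $(\Lambda(x),\Lambda(y))$. Under a condition weaker than \eqref{refined}, this change improves neither the exponent nor the constant.

\begin{theorem}\label{thCopula}
If $\rho_m\in(-1,1)$ for all $m\ge3$ and $\lambda_m=\lambda+O(b_m^{-2})$ with $\lambda\in(0,\infty)$, then
\[
\limsup_{n\to\infty}\frac{-\ln\widetilde E_n(K)}{(\ln n)^{1/3}}\le L(K).
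\]
\end{theorem}

Theorem \ref{thSharp} also gives the size of the weights needed for a prescribed accuracy.

\begin{corollary}\label{cor}
Let $\lambda$ and $\rho_m$ be as in Theorem \ref{thSharp}. For every $\ell>0$
\[
\lim_{n\to\infty}\inf\Big\{K\ge1:\ E_n(K)\le e^{-\ell(\ln n)^{1/3}}\Big\}=\cosh\left(\frac{8\,\ell^{3/2}}{\sqrt3\,\Gamma(1/4)^2}\right).
\]
\end{corollary}

\begin{remark}
We do not determine the best constant for complete rows, and we do not claim that the bound of Theorem \ref{thCopula} is attained. In Theorem \ref{thSharp}(i), partial maxima serve only to give each row a Poisson sample size.
\end{remark}

\section{Proofs}\label{sec3}
We write $\bP=1-\Phi$ and $\cS=\{z\ne0:|\arg z|<\pi/4\}$. The positive constants $C,c$ may change from line to line. With the lemniscate constant $\varpi=\Gamma(1/4)^2/\sqrt{8\pi}=2.622\ldots$ and $A_0=4/(3\pi\varpi^2)$ we have
\begin{equation}\label{const}
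B\big(\tfrac54,\tfrac12\big)=\frac{2\varpi}3,\qquad B\big(\tfrac34,\tfrac12\big)=\frac{2\pi}\varpi,\qquad 2A_0L(K)^3=(\arccosh K)^2,
\end{equation}
where $B$ is the beta function. We use $b_n^2=2\ln n+O(\ln\ln n)$ and, for complex $|w|\le1$ and $j\le m$,
\begin{equation}\label{lin}
\big|1-(1-w/m)^j-jw/m\big|\le|w|^2,\qquad|1-e^{-w}-w|\le|w|^2.
\end{equation}
We also use the Duffin--Schaeffer inequality \cite[Theorem 6.2.6]{Boas}: if an entire function $g$ of exponential type at most $a$ is real and bounded by $1$ on $\mathbb R$, then $|g(x+iy)|\le\cosh(ay)$.

Both lower bounds rest on the first lemma.

\begin{lemma}\label{leCrit}
Let $\ell,\kappa,M>0$ and $k=k_n\sim\ell(\ln n)^{1/3}$. Suppose that, along an infinite sequence of $n$, there are analytic functions $\psi_n$ on $\cS$ and real numbers $a_{nm}$ with $\sum_{m=3}^n|a_{nm}|\le K$ such that
\begin{itemize}
\item[(a)] $|\psi_n|\le M$ on $\cS$;
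\item[(b)] $|\psi_n(z)|\le Me^{z-k}$ for $z>0$;
\item[(c)] $\psi_n(b_n\sqrt{2s})=1-\sum_{m=3}^na_{nm}\exp(-\kappa sb_n^2/b_m^2)+o(1)$ for every fixed $s>0$.
\end{itemize}
Then $\kappa\ell^3\le L(K)^3$.
\end{lemma}

\proofof{Lemma}{leCrit}
Put $T=(2k/\varpi)^4<k^4$. The function $\ln|\psi_n(t^{1/4})/M|$ is subharmonic and non-positive on $\mathbb C\setminus(-\infty,0]$, and it is at most $t^{1/4}-k$ on $(0,T]$. Map $\mathbb C\setminus(-\infty,T]$ onto a half-plane by $\sqrt{t-T}$ and apply the Poisson inequality. For $t>T$ this gives
\begin{align*}
\ln\frac{|\psi_n(t^{1/4})|}M&\le-\frac{\sqrt{t-T}}\pi\int_0^T\frac{k-u^{1/4}}{(t-u)\sqrt{T-u}}\d u\\
&\le-\frac{\sqrt{t-T}}{\pi t}\Big(2kT^{1/2}-B\big(\tfrac54,\tfrac12\big)T^{3/4}\Big)=-2A_0k^3\,\frac{\sqrt{t-T}}t.
\end{align*}
For $t=(2sb_n^2)^2$ the right-hand side tends to $-A_0\ell^3/(2s)$. Along a subsequence, the signed measures $\sum_ma_{nm}\delta_{b_n^2/b_m^2}$ converge vaguely to a signed measure $\mu$ on $[1,\infty)$ with total variation $\|\mu\|\le K$. Write $\hat\mu(s)=\int e^{-st}\mu(\mathrm dt)$. By (c),
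\[
|1-\hat\mu(s)|\le Me^{-A/s}\quad(s>0),\qquad\text{where }A=\kappa A_0\ell^3/2.
\]
The continuous function $g(v)=\cosh v-\int\cos(v\sqrt{t-1})\,\mu(\mathrm dt)$ therefore satisfies
\[
\int_0^\infty g(v)e^{-pv^2/4}\d v=\sqrt{\pi/p}\;e^{1/p}\big(1-\hat\mu(1/p)\big)=O(e^{-Ap}),\qquad p\ge1.
\]
The part of the integral over $v>2\sqrt A$ is also $O(e^{-Ap})$. Hence the entire function
\[
p\mapsto\int_0^{2\sqrt A}g(v)e^{p(A-v^2/4)}\d v
\]
is bounded for $p>0$. It has exponential type, is bounded for $\Re p\le0$, and tends to $0$ as $p\to-\infty$. By the Phragm\'en--Lindel\"of theorem in two quadrants and Liouville's theorem, it vanishes identically. So $g=0$ on $[0,2\sqrt A]$, by uniqueness of Laplace transforms. In particular $\cosh(2\sqrt A)\le\|\mu\|\le K$, which by \eqref{const} is the claim. \QED

The next two lemmas produce the weights for Theorem \ref{thSharp}.

\begin{lemma}\label{leExp}
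Fix $A>0$, $Q\ge1$ and $K>\cosh(2\sqrt A)$. For each $n$ let $s_1,\dots,s_N$, $N=N_n\ge1$, be distinct points of $[\vartheta/Q,\vartheta]$ with $2\sum_ls_l\le A$, where $\vartheta=\vartheta_n\to0$. Put $T=2QN\ln(24Q)/\vartheta$. Let $\mathcal T_n\subset[1,\infty)$ be finite sets with $\sup_{1\le t\le1+T}\operatorname{dist}(t,\mathcal T_n)\to0$. Then for large $n$ there is a signed measure $\mu$ on $\mathcal T_n$ with $\|\mu\|\le K$ and $\hat\mu(s_l)=1$ for all $l$.
\end{lemma}

\proofof{Lemma}{leExp}
Let $f(t)=\sum_la_le^{-s_lt}$ be real with $\sup_{t\ge0}|f(t)|=1$. Its Laplace transform $F(p)=\sum_la_l/(p+s_l)$ satisfies $|F(p)|\le1/\Re p$ for $\Re p>0$. Thus $|F(1/w)|\le|w|^2$ for $\Re w\ge1$. The rational function
\[
\frac{F(1/w)}{(2-w)^2}\prod_l\frac{1+s_lw}{1+s_l(2-w)}
\]
has no poles in $\Re w\le1$, vanishes at infinity, and has modulus at most $1$ on $\Re w=1$. So its modulus is at most $1$ in that half-plane. Consequently, for every fixed $r>0$ and uniformly in $f$,
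\[
\max_{|w|=r}|F(1/w)|\le(2+r)^2\prod_l\frac{1+s_l(2+r)}{1-s_lr}\le(1+o(1))(2+r)^2e^{A(1+r)}.
\]
Since $F(1/w)=\sum_{\nu\ge0}f^{(\nu)}(0)w^{\nu+1}$, Cauchy's estimate with $r=1$ bounds all $f^{(\nu)}(0)$ by one constant. Applying this to translates of $f$ gives $|f'|\le C$ on $[0,\infty)$.

It also follows that every sequence of such functions, with $n\to\infty$, has a subsequence converging locally uniformly to an entire function $f_*$, and that
\[
|f_*(t)|\le r^{-1}(2+r)^2e^{A(1+r)+|t|/r},\qquad t\in\mathbb C,\ r>0.
\]
The choice $r=\sqrt{|t|/A}$ shows that $f_*(z^2)$ has exponential type at most $2\sqrt A$. It is real and bounded by $1$ on $\mathbb R$, so $|f_*(-1)|\le\cosh(2\sqrt A)$. Hence, uniformly in $f$,
\begin{equation}\label{cheb}
|f(-1)|\le\cosh(2\sqrt A)+o(1).
\end{equation}

Next, the maximum principle in $\Re p\le\vartheta$ gives
\[
|F(p)|\le\frac1\vartheta\prod_l\frac{|2\vartheta-p+s_l|}{|p+s_l|}.
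\]
On the boundary of the rectangle $[-2\vartheta,-\vartheta/(2Q)]\times[-\vartheta,\vartheta]$ every factor is at most $12Q$. Integrating $F(p)e^{pt}/(2\pi i)$ around it, we obtain
\[
|f(t)|\le\tfrac4\pi(12Q)^Ne^{-\vartheta t/(2Q)}<1,\qquad t\ge T.
\]
So $|f|$ attains the value $1$ in $[0,T]$, and the bound on $f'$ yields $\max_{t\in\mathcal T_n}|f(t-1)|\ge1-o(1)$. By \eqref{cheb} and translation, for large $n$ every $g$ in the real span of the $e^{-s_lt}$ satisfies $|g(0)|\le K\max_{\mathcal T_n}|g|$. The Hahn--Banach theorem now gives $\mu$. \QED

For finite $\lambda$ and large $m$ put $\eta_m=1/(b_m^2-\lambda^2)$.

\begin{lemma}\label{leWeights}
For every $\varepsilon\in(0,1/4)$ there is $D>0$, depending only on $\varepsilon$, with the following property. Let $K>1$, $0<\ell<L(K)$, $k=\ell(\ln n)^{1/3}$ and $I_n=\{m\le n:b_m^2-\lambda^2\ge k/D\}$. Then $m\ge e^{k/(2D)}$ for $m\in I_n$, and for large $n$ there are real $c_m$, $m\in I_n$, with $\sum|c_m|\le K$ and
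\begin{equation}\label{weights}
\Big|1-\sum_{m\in I_n}c_me^{-\eta_ms}\Big|\le(1+K)\exp\Big(-(1-3\varepsilon)k+(1-\varepsilon)\sqrt{2s}\Big),\qquad s\ge0.
\end{equation}
\end{lemma}

\proofof{Lemma}{leWeights}
Let $g(s,u)=\ln|(s+u)/(s-u)|\ge0$ for $s,u>0$. We start from the classical integral
\[
\int_0^{\pi/2}\ln\frac{1+a\sin\phi}{1-a\sin\phi}\,\frac{\mathrm d\phi}{\sin\phi}=\pi\arcsin a,\qquad|a|\le1.
\]
Continue it through the upper half-plane to $a>1$ and take real parts. For the measure $\omega_r$ with density $2r/(\pi^2u\sqrt{r^2-u^2})$ on $(0,r)$ we get
\[
\int g(s,u)\,\omega_r(\mathrm du)=\frac2\pi\arcsin\min(1,r/s),\qquad\int u\,\omega_r(\mathrm du)=\frac r\pi.
\]
Put $r_*=2/\varpi^2$, and let $\omega$ be the mixture of the $\omega_r$ with respect to the probability density $1/(2\sqrt{rr_*})$ on $(0,r_*)$. Then $2\int u\,\omega(\mathrm du)=2r_*/(3\pi)=A_0$. The potential $U(s)=\int g(s,u)\,\omega(\mathrm du)$ is continuous, and
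\[
1-U(s)\le\int_0^s\frac{\arccos(r/s)}{\pi\sqrt{rr_*}}\d r=\frac{B(\frac34,\frac12)}\pi\sqrt{s/r_*}=\sqrt{2s}.
\]
By Dini's theorem there is $M=M(\varepsilon)>1/r_*$ such that
\[
\int_{1/M}^{r_*}\min(g(s,u),M)\,\omega(\mathrm du)\ge U(s)-\varepsilon/2,\qquad\varepsilon^2/2\le s\le1/2.
\]
Define $r_l$ by $\omega([r_l,r_*])=l/k$ for $1\le l\le N=\lfloor k\,\omega([1/M,r_*])\rfloor$. Then $2\sum_lr_l\le A_0k$, and $k^{-1}\sum_l\delta_{r_l}$ converges weakly to the restriction of $\omega$ to $[1/M,r_*]$. The truncated kernel is uniformly continuous on the relevant rectangle. So for large $n$
\begin{equation}\label{blaschke}
\prod_l\Big|\frac{s-r_l}{s+r_l}\Big|\le\exp\big(-k(1-\varepsilon-\sqrt{2s})\big),\qquad s\ge\varepsilon^2/2,
\end{equation}
the case $s>1/2$ being trivial.

We apply Lemma \ref{leExp} with
\[
s_l=\eta_nk^2r_l,\qquad\vartheta=\eta_nk^2r_*\to0,\qquad Q=Mr_*,\qquad\mathcal T_n=\{\eta_m/\eta_n:m\in I_n\}.
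\]
Since $2\sum_ls_l\le A_0k^3\eta_n\to A_0\ell^3/2$, an admissible $A$ exists by \eqref{const}. We have $T\le(D-1)/(k\eta_n)$ for some $D$ depending only on $\varepsilon$, and this fixes $D$. Because $e^{b^2/2}\bP(b)$ decreases for $b\ge0$, we have $m\ge e^{b_m^2/2}\ge e^{k/(2D)}$ on $I_n$, and $b_m^2-b_{m-1}^2\le2/(m-1)$. Hence $(\eta_{m-1}-\eta_m)/\eta_n\to0$ uniformly for $m\in I_n$, which gives the condition on $\mathcal T_n$.

We obtain real $a_m$ with $\sum|a_m|\le K$ such that $h(s)=1-\sum_{m\in I_n}a_me^{-\eta_ms}$ vanishes at all points $k^2r_l$. As $|h|\le1+K$ in the right half-plane, division by the Blaschke product and \eqref{blaschke} give
\[
|h(s+\varepsilon^2k^2/2)|\le(1+K)\min\Big(1,e^{-(1-2\varepsilon)k+\sqrt{2s}}\Big),\qquad s\ge0.
\]
Take $c_m=a_me^{-\eta_m\varepsilon^2k^2/2}$ and use $\min(1,v)\le v^{1-\varepsilon}$. \QED

To apply \eqref{weights} we need a norm. For a Laplace transform $f(\eta)=\int_{[0,\infty)}e^{-\eta s}\nu(\mathrm ds)$ of a signed measure put
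\[
\|f\|_\varepsilon=\int e^{(1-\varepsilon)\sqrt{2s}}\,|\nu|(\mathrm ds).
\]
This norm is submultiplicative, since the square root is subadditive. With $Z$ standard normal, set
\[
p_{x,y}(w)=e^{\lambda^2/2-w}\,\mathbb P\big(w-\lambda^2>\min(x-\lambda Z,\,y+\lambda Z)\big),\qquad V_{x,y}(\eta)=\int_{\mathbb R}e^{-\eta w^2/2}p_{x,y}(w)\d w,
\]
and $V_*=V_{0,\infty}$. Integrating over $w$ first, we find
\[
V_{x,y}(0)=e^{-\lambda^2/2}\,\mathbb E\max(e^{-x+\lambda Z},e^{-y-\lambda Z})=-\ln H_\lambda(x,y),\qquad V_*(0)=1.
\]

\begin{lemma}\label{leAlg}
Under the conditions of Theorem \ref{thSharp}, for large $m$
\begin{equation}\label{thin}
m\big(1-F_{\rho_m}(u_m(x),u_m(y))\big)=V_{x,y}(\eta_m)/V_*(\eta_m).
\end{equation}
Further, fix $\varepsilon\in(0,1)$ and $D>0$, and let $k\to\infty$. Each of the functions $\exp(-V_{x,y})$ and $\exp(-V_{x,y}/V_*)$ differs on $[0,D/k]$ by at most $e^{-k}$ from a function $f$ with $\|f\|_\varepsilon\le e^{o(k)}$, uniformly in $x,y\in\mathbb R$.
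\end{lemma}

\proofof{Lemma}{leAlg}
If $(X,Y)$ has law $F_{\rho_m}$, then $(b_m(X-b_m),b_m(Y-b_m))$ has the law of $(Z'-\lambda^2+\lambda Z,\,Z'-\lambda^2-\lambda Z)$, where $Z'\sim N(-1/\eta_m,1/\eta_m)$ is independent of $Z$. The density of $Z'$ is proportional to $e^{-w-\eta_mw^2/2}$. So the left-hand side of \eqref{thin} is a constant multiple of $V_{x,y}(\eta_m)$, and $(x,y)=(0,\infty)$ identifies the constant.

Let $x_0=\ln(2k)$ and $0\le\eta\le D/k$. If $\min(x,y)\le-x_0$, then by symmetry and dominated convergence
\[
V_{x,y}(\eta)\ge V_{-x_0,\infty}(\eta)=2k\int e^{-\eta(w-x_0)^2/2}p_{0,\infty}(w)\d w\ge k
\]
for large $k$. Since $V_*\le1$, we can take $f=0$.

Otherwise Markov's inequality gives $p_{x,y}(w)\le Ce^{-w}\min(1,e^{2(w+x_0)})$. Put $w_0=2x_0/\varepsilon$ and write $V_{x,y}=V_1+V_2$, where $V_1$ is the integral over $[-w_0,0]$. Then $\|V_2\|_\varepsilon\le C$, and likewise $\|V_*\|_\varepsilon\le C$. Define
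\[
\zeta_1=1-V_1/V_1(0),\qquad\zeta_2=V_2(0)-V_2,\qquad\zeta_3=1-V_*,
\]
with $\zeta_1=0$ if $V_1(0)=0$. On $[0,D/k]$ all three are $O(x_0^2/k)$. The function $\zeta_1^l$ is the transform of a measure on $[0,lw_0^2/2]$ with variation at most $2^l$, so $\|\zeta_1^l\|_\varepsilon\le2^le^{w_0\sqrt l}$. Now
\[
\exp(-V_{x,y}/V_*)=\exp\Big(-\frac{V_1(0)(1-\zeta_1)+V_2(0)-\zeta_2}{1-\zeta_3}\Big).
\]
Regard the right-hand side as a function of three complex variables with $|\zeta_1|,|\zeta_2|,|\zeta_3|\le1/2$. It is bounded by a constant, because $V_1(0)\ge0$ and $\Re\frac{1-\zeta_1}{1-\zeta_3}>0$. Its Taylor coefficients of total degree $l$ are therefore at most $C2^l$ in modulus.

Let $f$ be the Taylor polynomial of degree $J=\lceil2k/\ln k\rceil$, evaluated at the three functions above. On $[0,D/k]$ the remainder is at most $(Cx_0^2/k)^J=e^{-(2+o(1))k}$, and $\|f\|_\varepsilon\le C^Je^{w_0\sqrt J}=e^{o(k)}$. For $\exp(-V_{x,y})$ replace $\zeta_3$ by $0$. \QED

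The last two lemmas assume the conditions of Theorem \ref{thCopula}. The margins now carry no error, so we test the error by a windowed Fourier transform across the diagonal. Fix $\theta\in(0,1)$ and $W>0$, and put $W_1=W+\lambda^2$ and $z_0=(\ln n)^{1/6}$. For $z\in z_0+\cS$ set
\[
x=\frac{(1+\theta)z}2,\qquad\xi=\Big(\frac{W_1z}{W\lambda^2}\Big)^{1/2},
\]
\[
\cL g(z)=ze^{x+z/2}\int_{-M\sqrt z}^{M\sqrt z}e^{i\xi h-h^2/(2W)}g(x+h,x-h)\d h,
\]
where $M$ is a large constant. For row $m$ put
\[
t=x+\ln m,\qquad\delta=\frac{\ln|t|}{|t|},\qquad\gamma_m=\frac{1-\rho_m}{1+\rho_m},\qquad\beta_m=\ln m-\frac{\lambda^2}{2\gamma_m}.
\]
All estimates below are uniform in $z\in z_0+\cS$ and $3\le m\le n$, as $n\to\infty$. We have $|t|\asymp|z|+\ln m$ and $\delta\to0$. Since $\gamma_m=\lambda_m^2/(b_m^2-\lambda_m^2)$, the assumptions give
\begin{equation}\label{beta}
\gamma_m\asymp1/\ln m,\qquad\beta_m=O(\ln\ln n)=o(z_0).
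\end{equation}
With $(X,Y)$ distributed according to $F_{\rho_m}$, define
\begin{align*}
S_m(x_1,x_2)&=m\,\mathbb P\big(X>\widetilde u_m(x_1),\,Y>\widetilde u_m(x_2)\big),\\
S_\infty(x_1,x_2)&=e^{-x_1}+e^{-x_2}+\ln H_\lambda(x_1,x_2).
\end{align*}

\begin{lemma}\label{leRep}
For fixed $M$ and large $n$, the function $S_m(x+h,x-h)$ extends analytically to $z\in z_0+\cS$, $|h|<2M|z|^{1/2}$, and there
\begin{equation}\label{rep}
e^xS_m(x+h,x-h)=\int_{R_m}\exp\Big(-\frac\sigma2-\frac{h^2}{2\sigma}+\cE\Big)\frac{\mathrm d\sigma}{\sqrt{2\pi\sigma}}.
\end{equation}
Here $R_m$ is the ray $\{2t\gamma:\gamma\ge\gamma_m\}$, and $\cE$ is analytic in $h$ with $|\cE|\le C\delta(|\sigma|+|z|)$. The same formula holds for $S_\infty$ with $R_\infty=[\lambda^2,\infty)$ and $\cE=0$.
\end{lemma}

\proofof{Lemma}{leRep}
We have
\[
e^xS_\infty(x+h,x-h)=e^{-h}\bP(\lambda-h/\lambda)+e^h\bP(\lambda+h/\lambda),
\]
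and differentiation in $\lambda$ proves the last assertion.

Let $q=\Phi^{-1}\circ\Lambda$, so that $\widetilde u_m(x\pm h)=q(t\pm h)$. For large $\zeta$ in the right half-plane,
\begin{equation}\label{mills}
-\ln\bP(\sqrt{2\zeta})=\zeta+\tfrac12\ln(4\pi\zeta)+O(1/|\zeta|).
\end{equation}
For large $s$ with $|\arg s|<\pi/3$ we have $-\ln(1-\Lambda(s))=s+O(|e^{-s}|)$. By Rouch\'e's theorem these two expressions agree for exactly one $\zeta$ with $|\zeta-s|<\ln|s|$. Hence $q$ extends analytically to such $s$, with $q(s)^2=2s+O(\ln|s|)$. By Cauchy's estimate, $(q^2)'(s)=2+O(\ln|s|/|s|)$ in every smaller sector.

For $u=q(t+h)$ and $v=q(t-h)$ we get $u^2+v^2=4t(1+O(\delta))$ and $u^2-v^2=4h(1+O(\delta))$. Since $u+v\sim2\sqrt{2t}$ and $h^2=O(|t|)$, we have $(u-v)^2=O(1)$. It follows that
\[
(u+v)^2=8t(1+O(\delta)),\qquad(u-v)^2=\frac{2h^2}t(1+O(\delta)),\qquad uv=2t(1+O(\delta)).
\]
Then \eqref{mills} gives $e^{-(u^2+v^2)/4}=\sqrt{4\pi t}\,e^{-t}(1+O(\delta))$.

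By Plackett's identity \cite{Plackett}, the derivative of $\mathbb P(X>u,Y>v)$ with respect to the correlation $\rho$ is the bivariate normal density at $(u,v)$. For $u,v>0$ integrate it from $-1$ to $\rho_m$ and substitute $\gamma=(1-\rho)/(1+\rho)$. This gives
\[
S_m(x+h,x-h)=\frac m{2\pi}e^{-(u^2+v^2)/4}\int_{\gamma_m}^\infty\exp\Big(-\frac{\gamma(u+v)^2}8-\frac{(u-v)^2}{8\gamma}\Big)\frac{\mathrm d\gamma}{\sqrt\gamma\,(1+\gamma)}.
\]
The formula provides the continuation, because $\Re(u+v)^2>0$. Substitute $\sigma=2t\gamma$ and insert the estimates above. Since $\ln(1+\gamma)\le|\sigma|/|t|$, and $|\sigma|\ge c$ by \eqref{beta}, we obtain \eqref{rep}. \QED

\begin{lemma}\label{leTrans}
Put $\kappa=W/((1+\theta)W_1)$ and $C_W=2\lambda^2e^{-\lambda^2/2}\sqrt{W_1/W}$. If $M$ is large enough, then $\cL(1-\widetilde G_{mj})$ and $\cL(1-H_\lambda)$ are analytic and uniformly bounded on $z_0+\cS$ for large $n$. For fixed $s>0$ and $z=z_0+b_n\sqrt{2s}/(1+\theta)$ we have, uniformly in $j\le m\le n$,
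\[
\cL(1-\widetilde G_{mj})(z)=-C_W\frac jm\,e^{-\kappa sb_n^2/b_m^2}+o(1),\qquad\cL(1-H_\lambda)(z)=-C_W+o(1).
\]
\end{lemma}

\proofof{Lemma}{leTrans}
At the point $(x+h,x-h)$ we have $\widetilde G_{mj}=(1-w_m/m)^j$, where
\[
w_m=m(1-\Lambda(t+h))+m(1-\Lambda(t-h))-S_m.
\]
Analyticity thus follows from Lemma \ref{leRep}.

We first reduce the claim to one about $S_m$. On the double sector $|h|\le M|z|^{1/2}$, $|\arg h^2|\le\pi/4$, we have $\Re(h^2/\sigma)\ge0$ for $\sigma\in R_m$. So \eqref{rep} gives $|w_m|\le|e^{-x}|e^{o(|z|)}\le1$ there, and by \eqref{lin}
\[
1-\widetilde G_{mj}=\frac jm\big(2e^{-x}\cosh h-S_m\big)+\mathcal R,\qquad|\mathcal R|\le|e^{-2x}|e^{o(|z|)}.
\]
Integrate $\mathcal R$ along the diameter from $-M\sqrt{\bar z}$ to $M\sqrt{\bar z}$ and the two short circular arcs joining its ends to $\pm M\sqrt z$. On the diameter $\xi h$ is real. On the arcs the Gaussian factor dominates if $M$ is large. Hence $|e^{i\xi h-h^2/(2W)}|\le1$ on the whole path, and the contribution of $\mathcal R$ is at most $e^{-\theta\Re z/2+o(|z|)}=o(1)$.

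In the term with $\cosh h$, extending the path to the whole line $\sqrt z\,\mathbb R$ changes the transform by $o(1)$ if $M$ is large. The resulting Gaussian integral contributes $O(|e^{z/2-W\xi^2/2}|e^{o(|z|)})$. This is $o(1)$ because $W\xi^2=zW_1/\lambda^2$. The same reasoning applies to $H_\lambda$, so
\begin{equation}\label{reduce}
\cL(1-\widetilde G_{mj})=-\frac jm\cL S_m+o(1),\qquad\cL(1-H_\lambda)=-\cL S_\infty+o(1).
\end{equation}

Now insert \eqref{rep} and integrate first in $h$. With $\tau=W\sigma/(W+\sigma)$ and $h_*=i\xi\tau$,
\[
i\xi h-\frac{h^2}{2W}-\frac{h^2}{2\sigma}=-\frac{\xi^2\tau}2-\frac{(h-h_*)^2}{2\tau}.
\]
Here $c\le|\tau|\le W$, and $\arg\tau$ lies between $0$ and $\arg z$, so that $|\arg(z/\tau)|\le\pi/4$. Also $|h_*|\le C|z|^{1/2}$ with $C$ independent of $M$. Translate the path by $h_*$. For large $M$ we have $\Re((h-h_*)^2/(2\tau))\ge2|z|$ on the two connecting segments. Comparing with the full Gaussian integral and writing $\Delta=\sigma-\lambda^2$, we obtain
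\begin{equation}\label{saddle}
\cL S_m(z)=z\int_{R_m}\sqrt{\frac W{W+\sigma}}\,\exp\Big(-\frac\sigma2-\frac W{2\lambda^2}\,\frac{z\Delta}{W_1+\Delta}\Big)(1+\cE')\d\sigma,
\end{equation}
where $|\cE'|\le C(e^{C\delta(|\sigma|+|z|)}-1)+Ce^{-|z|}$.

On $R_m$ we have $\Delta=2\gamma_m(x+\beta_m)+rt/|t|$ with $r\ge0$. By \eqref{beta}, $x+\beta_m\in z_0/4+\cS$. A product of two points of $\cS$ has positive real part. Therefore
\[
|\Delta|\asymp\gamma_m|z|+r,\qquad\Re(z\Delta)\ge c|z|\Big(\gamma_mz_0+r\frac{\ln m}{|t|}\Big).
\]
We combine this with the identity
\[
\Re\frac{z\Delta}{W_1+\Delta}=\frac{W_1\Re(z\Delta)+|\Delta|^2\Re z}{|W_1+\Delta|^2}.
\]
Where $|\Delta|>1$, this quantity is at least $c|z|$. As $\delta\to0$, that part of \eqref{saddle} is $O(|z|e^{-c|z|})=o(1)$.

Where $|\Delta|\le1$, we have $|z|\le C\ln m$. Hence $|t|\asymp\ln m$ and $\delta\le C\gamma_m\ln\ln n=o(\gamma_mz_0)$. The integrand in \eqref{saddle}, including the factor $z$, is then bounded by
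\begin{equation}\label{dom}
C|z|e^{-c\Re(z\Delta)}\le C|z|e^{-cr|z|}.
\end{equation}
This proves uniform boundedness.

Finally let $z=z_0+b_n\sqrt{2s}/(1+\theta)$. For uniformity in $m$ it suffices to consider sequences $m=m_n$ along which $b_n^2/b_m^2\to a\in[1,\infty]$. If $a=\infty$, then $z\Delta\ge c\,b_n^2/b_m^2+rz$, and \eqref{dom} gives $\cL S_m(z)\to0$. If $a<\infty$, then $\delta z\to0$ and
\[
2\gamma_m(x+\beta_m)z\to\frac{2\lambda^2sa}{1+\theta}.
\]
Dominated convergence in the variable $rz$ then gives $\cL S_m(z)\to C_We^{-\kappa sa}$. For $S_\infty$ the same argument applies with $\Delta=r$ and $\delta=0$, and the limit is $C_W$. Together with \eqref{reduce} this proves the lemma. \QED

\proofof{Theorem}{thLower}
Let $\ell>0$ and $k=\ell(\ln n)^{1/3}$, and suppose that $E_n(K)<e^{-k}$ for infinitely many $n$. We must show that $\ell\le L(K)$. For these $n$ choose weights with error at most $e^{-k}$, and set
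\[
\psi_n(z)=e^z\Big(1-\Lambda(z)-\sum_{m,j}c_{mj}\big(1-\Phi^j(u_m(z))\big)\Big).
\]
Letting $y\to\infty$ in \eqref{En} bounds the marginal error by $e^{-k}$. Letting also $x\to\infty$ gives $|\sum c_{mj}-1|\le e^{-k}$. Hence $|\psi_n(z)|\le2e^{z-k}$ for $z>0$.

In terms of the Mills ratio $R(b)=\int_0^\infty e^{-bt-t^2/2}\d t$,
\[
m\bP(u_m(z))=e^{-z-z^2/(2b_m^2)}\,\frac{R(b_m+z/b_m)}{R(b_m)}.
\]
On $\cS$ this has modulus at most $|e^{-z}|$, so $|\psi_n|\le2(1+K)$ there by \eqref{lin}.

For $z>0$ the ratio in the last display lies in $[1-z/b_m^2,1]$, since $R$ is convex and $0\le-R'(b)\le R(b)/b$. At $z=b_n\sqrt{2s}$, replacing the ratio by $1$ therefore changes $e^zm\bP(u_m(z))$ by at most
\[
\frac{\sqrt{2s}}{b_n}\,\frac{b_n^2}{b_m^2}\,e^{-sb_n^2/b_m^2}=O(1/b_n),
\]
uniformly in $m$. By \eqref{lin}, condition (c) of Lemma \ref{leCrit} holds with $\kappa=1$ and $a_{nm}=\sum_jc_{mj}j/m$. That lemma gives $\ell\le L(K)$. \QED

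\proofof{Theorem}{thSharp}
By Theorem \ref{thLower}, it remains to construct weights. Fix $0<\ell<L(K)$ and $\varepsilon\in(0,1/4)$, and take $k$, $D$, $I_n$ and $c_m$ from Lemma \ref{leWeights}. Integrating \eqref{weights} gives
\[
\Big|f(0)-\sum_{m\in I_n}c_mf(\eta_m)\Big|\le(1+K)e^{-(1-3\varepsilon)k}\|f\|_\varepsilon.
\]
Let $\Xi_{x,y}$ denote either $\exp(-V_{x,y})$ or $\exp(-V_{x,y}/V_*)$. Both equal $H_\lambda(x,y)$ at $0$, so Lemma \ref{leAlg} yields for large $n$
\begin{equation}\label{approx}
\sup_{x,y}\Big|H_\lambda(x,y)-\sum_{m\in I_n}c_m\Xi_{x,y}(\eta_m)\Big|\le e^{-(1-4\varepsilon)k}.
\end{equation}

$(i)$ Let $J_m$ be Poisson with mean $mV_*(\eta_m)$. By \eqref{thin},
\[
\mathbb E\,F_{\rho_m}^{J_m}(u_m(x),u_m(y))=\exp(-V_{x,y}(\eta_m)).
\]
Since $1-V_*(\eta)\ge c\eta$ for $\eta\le1$ and $m\ge e^{k/(2D)}$ on $I_n$, Chernoff's bound gives
\[
\mathbb P(J_m=0)+\mathbb P(J_m>m)\le e^{-m/2}+e^{-cm\eta_m^2}\le e^{-k}
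\]
for large $n$. The weights $c_{mj}=c_m\mathbb P(J_m=j)$, $1\le j\le m$, are admissible. So \eqref{approx} gives $E_n(K)\le e^{-(1-4\varepsilon)k}+Ke^{-k}$. Now let $\varepsilon\downarrow0$ and $\ell\uparrow L(K)$.

$(ii)$ We have $|(1-w/m)^m-e^{-w}|\le1/m$ for $0\le w\le m$. By \eqref{thin} and \eqref{approx}, the weights $c_{mm}=c_m$ give
\[
E_n^\circ(K)\le e^{-(1-4\varepsilon)k}+Ke^{-k/(2D)}.
\]
Take $\varepsilon=1/8$, so that $D$ is an absolute constant, and let $\ell\uparrow L(K)$. The claim follows with $c_0=\min(1/2,1/(2D))$. \QED

\proofof{Theorem}{thCopula}
Let $\ell>0$ and $k=\ell(\ln n)^{1/3}$, and suppose that $\widetilde E_n(K)<e^{-k}$ for infinitely many $n$. For suitable weights the function
\[
g=\sum_{m,j}c_{mj}(1-\widetilde G_{mj})-(1-H_\lambda)
\]
then satisfies $|g|\le2e^{-k}$ on $\mathbb R^2$. For real $z>z_0$ it follows that
\[
|\cL g(z)|\le Cze^{(1+\theta/2)z-k}\le Ce^{(1+\theta)z-k}.
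\]
Put $\psi_n(\zeta)=C_W^{-1}\cL g(z_0+\zeta/(1+\theta))$ for $\zeta\in\cS$. Condition (b) of Lemma \ref{leCrit} holds with $k$ replaced by $k-(1+\theta)z_0\sim k$. Conditions (a) and (c) hold by Lemma \ref{leTrans}, with $a_{nm}=\sum_jc_{mj}j/m$. Hence
\[
\frac{W\ell^3}{(1+\theta)(W+\lambda^2)}\le L(K)^3.
\]
Letting $\theta\downarrow0$ and $W\to\infty$ gives $\ell\le L(K)$. \QED

\proofof{Corollary}{cor}
The stated limit is the solution $K_\ell>1$ of $L(K_\ell)=\ell$. Since $L$ is strictly increasing, Theorem \ref{thSharp}(i) shows that $E_n(K)\le e^{-\ell(\ln n)^{1/3}}$ eventually holds if $K>K_\ell$ and eventually fails if $1<K<K_\ell$. As $E_n(K)$ is non-increasing in $K$, the claim follows. \QED

\end{document}
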